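# Finite Recall in POMDPs under Almost-Sure Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller has finite recall if, for some $k$, its decisions depend only on the last $k$ steps of the history. We study whether a finite partially observable Markov decision process (POMDP) can be won with probability 1 by such a controller, when $k$ is not given. The objective is limit-average payoff 1, or a parity condition. We show that the problem is decidable and determine its complexity: (i) if the controller recalls observations only, it is $\mathsf{NEXP}^{\mathsf{NP}}$-complete, for both randomized and pure controllers; (ii) if the controller also recalls its own actions, it is $\mathsf{NEXP}$-complete, and pure controllers suffice; and (iii) in both cases, if some window length suffices then an exponential one does, and exponential length can be necessary. The results follow from a characterization of finite recall by two conditions that finite memory does not need: a synchronization condition and a condition on periodic observation sequences.

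## 1 Introduction

**POMDPs and almost-sure control.** In a POMDP a controller steers a finite stochastic system of which it sees only observations. Under the *almost-sure semantics* it must meet its objective with probability 1. Chatterjee and Chmelík [5] studied this semantics for limit-average payoff with rewards in $[0,1]$. For the *qualitative constraint*, which asks for payoff 1, they showed that the existence of a winning controller is undecidable in general but EXPTIME-complete for finite-memory controllers. Decidability thus depends on how the controller may store the past.

**Finite memory vs finite recall.** Many controllers used in practice keep no internal state. They map a sliding window of recent observations, and possibly actions, to a distribution over actions [14, 16]. This design is known as finite recall or frame stacking. A finite-memory controller can keep a bit forever, whereas a window loses everything older than $k$ steps. When a window controller fails, the designer needs to know whether a longer window would succeed or whether every length fails.

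Enumerating window lengths confirms only positive instances. The method of [5] does not bound the length either. It merges memory elements of the same type, and merging the windows of a finite-recall strategy gives a strategy that in general no longer has finite recall.

**Previous results.** The finite-memory theorem holds for all parity objectives [7], for which unrestricted strategies again lead to undecidability [2]. For small prescribed memory, almost-sure and limit-sure reachability are NP-complete [6, 1]. Work on windows has mostly concerned approximation: they are near-optimal for discounted or finite-horizon rewards under filter stability or observability assumptions [11, 10]. For long-run average rewards in general POMDPs they are not near-optimal [8]. To our knowledge, no algorithm was known for deciding whether a window of some length wins almost surely in an arbitrary POMDP.

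Table 1: Complexity of almost-sure winning. Bold entries are proved here.

| Strategies | Limit-average payoff 1 | Parity |
|---|---|---|
| Unrestricted | Undecidable [5] | Undecidable [2] |
| Finite memory | EXPTIME-c [5] | EXPTIME-c [7] |
| Window of observations and actions | **NEXP-c** | **NEXP-c** |
| Window of observations | $\mathbf{NEXP^{NP}}$**-c** | $\mathbf{NEXP^{NP}}$**-c** |

**Our contributions.** We solve the finite-recall problem for the qualitative constraint and for parity objectives (Table 1). We make no mixing or observability assumption.

*(Characterization and window length).* A winning window strategy exists exactly when there is a set of memory types satisfying four conditions. Two are closure and progress conditions of the kind used for finite memory. The third says that two copies of the controller receiving the same observations can be brought to the same type. The fourth says that a periodic observation sequence can be handled with the same period. When they hold, a window of exponential length wins (Theorem 1).

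*(Recalling actions).* If the window contains the controller's actions, then the fourth condition can be dropped and randomization is unnecessary (Theorem 3).

*(Complexity).* The characterization gives the upper bounds in Table 1. We prove matching lower bounds, which already hold for safety and for reachability (Theorem 4). In particular, finite recall is harder to decide than finite memory unless EXPTIME equals NEXP.

**Origins of the techniques.** Our memory types adapt the collapsed strategies of [5, 7]. The separate treatment of periodic and aperiodic stretches comes from Krieger's marker lemma in symbolic dynamics [12, 3]. The closest earlier use we know is by Salo and Törmä [20], who decide by markers and periodic points whether a block map between sofic shifts has a block-map section. Their maps may read the future and have no recurrence condition to meet. We use a causal marker rule in which a computation can be interrupted, but only boundedly often. Its window stays short through colour reduction in the style of Cole–Vishkin and Linial [9, 15]. Merging states two at a time is standard for synchronizing automata [4]. Using actions as external memory is also an old idea [18]. The lower bounds use hidden local checks as in Reif [19].

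## 2 Definitions

**Notations.** We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $\mathrm{Supp}$ for the support. For a word $h$, let $\mathrm{suf}_k(h)$ consist of its last $k$ letters, or be $h$ itself if $|h|<k$. A function $f$ on words is *$k$-local* if $f(h)=f(\mathrm{suf}_k(h))$ for all $h$. A word *has period* $p$ if any two of its letters at distance $p$ are equal.

**Definition 1** (POMDP). *A POMDP $G=(S,\mathcal A,\delta,\mathcal O,\gamma,s_0)$ has finite sets of states, actions and observations, a transition function $\delta:S\times\mathcal A\to\mathcal D(S)$, a surjective observation function $\gamma:S\to\mathcal O$, and an initial state $s_0$. It has* visible actions *if there is a map $\alpha:\mathcal O\to\mathcal A$ such that $\delta(s,a)(s')>0$ implies $\alpha(\gamma(s'))=a$.*

For $B\subseteq\mathcal A$, a state $s'$ is a *$B$-successor* of $s$ if $\delta(s,a)(s')>0$ for some $a\in B$. In a play $s_0a_0s_1a_1\ldots$, the *history* at time $t$ is $o_1\ldots o_t$, where $o_i=\gamma(s_i)$.

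**Definition 2** (Finite recall). *A* $k$-window strategy, *for $k\ge1$, is a $k$-local function $\sigma:\mathcal O^*\to\mathcal D(\mathcal A)$. It is* pure *if all its values are point distributions. A strategy has* finite recall *if it is a $k$-window strategy for some $k$.*

During the first $k$ steps such a strategy sees the whole history, as if the window were initially filled with blanks. To model windows that contain actions, record the last action in the state and in its observation. This polynomial transformation yields a POMDP with visible actions.

**Objectives.** Given rewards $\mathsf r:S\times\mathcal A\to[0,1]$, the objective $\mathsf{LimAvg}_{=1}$ consists of the plays with $\liminf_n\frac1n\sum_{i<n}\mathsf r(s_i,a_i)=1$. Given priorities $\mathrm{pr}:S\to\{0,\dots,d\}$, the *parity* objective consists of the plays in which the largest priority seen infinitely often is even. We may assume $d\le|S|$. Safety and reachability become parity objectives when the unsafe or target states are made absorbing. A strategy is *winning* if it satisfies the objective with probability 1.

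**Markov chains under window strategies.** A $k$-window strategy $\sigma$ induces a finite Markov chain $G{\upharpoonright}\sigma$ on the pairs $(s,x)$ with $|x|\le k$. It starts at $(s_0,\varepsilon)$. Its edges lead from $(s,x)$ to $(s',\mathrm{suf}_k(x\gamma(s')))$, where $s'$ ranges over the $\mathrm{Supp}(\sigma(x))$-successors of $s$.

A finite chain almost surely enters a recurrent class and visits each state of that class with positive frequency. Hence $\sigma$ wins a parity objective iff the largest priority of every reachable recurrent class is even.

**Lemma 1.** *For finite-recall strategies, $\mathsf{LimAvg}_{=1}$ reduces to a parity objective with $d=1$ on a POMDP with $2|S|$ states and the same actions and observations.*

*Proof.* Add a hidden bit recording whether the last reward was below 1, and use it as the priority. By the frequency property, each of the two objectives holds almost surely iff the bit is 0 throughout every reachable recurrent class. □

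We therefore prove upper bounds for parity objectives and lower bounds for $\mathsf{LimAvg}_{=1}$.

## 3 Finite-recall strategies

In this section we characterize the POMDPs that have a winning finite-recall strategy, bound the window, and derive an algorithm.

**Finite recall is weaker than finite memory.** There are two different reasons.

**Example 1.** *In both POMDPs below, a forbidden action leads to an absorbing state with reward 0, and all other rewards are 1. Both are won with finite memory.*

*(a) A random bit is shown once. A waiting period of geometric length follows, with a constant observation and one permitted action. The controller is then asked for the bit. Every window strategy loses with positive probability, even with visible actions. If two visible actions were permitted while waiting, it could win by repeating the action that encodes the bit.*

*(b) There are three actions and one observation, and repeating the previous action is forbidden. Nothing has to be remembered for long, since any two pasts admit a common next action. Yet a $k$-window strategy plays a fixed distribution from time $k$ on, and so it loses.* □

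### 3.1 Certificates

**Labels.** Let $V$ consist of two symbols $\bot,*$ and the even numbers in $[0,d]$. Order it by $\bot\prec *\prec e$ for every number $e$, with distinct numbers incomparable. Every nonempty subset of $V$ has a meet. The intended meanings are "unreachable", "transient", and "in a recurrent class with largest priority $e$".

A *label* is a pair $\ell=(v_\ell,A_\ell)$ with $v_\ell:S\to V$ and $\emptyset\ne A_\ell\subseteq\mathcal A$, such that $\mathrm{pr}(s)\le v_\ell(s)$ whenever $v_\ell(s)$ is a number. Its *domain* is $\mathrm{dom}\,\ell=\{s\mid v_\ell(s)\ne\bot\}$. Let $K$ be the number of labels, and define $N$ as follows:

$$K\le(d+3)^{|S|}\,2^{|\mathcal A|},\qquad N=|S|^2K+K^3 .$$

We call $\ell'$ an *$o$-successor* of $\ell$, written $\ell\xrightarrow{o}\ell'$, if

$$v_\ell(s)\preceq v_{\ell'}(s')\quad\text{whenever $s'$ is an $A_\ell$-successor of $s$ with }\gamma(s')=o .$$

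A *configuration* is a pair $(s,\ell)$ with $s\in\mathrm{dom}\,\ell$. It is a *goal* if $v_\ell(s)=\mathrm{pr}(s)$. A *step* leads from $(s,\ell)$ to $(s',\ell')$ if $s'$ is an $A_\ell$-successor of $s$ and $\ell\xrightarrow{\gamma(s')}\ell'$. A step from a configuration ends in a configuration. If the value $v_\ell(s)$ is a number, the step preserves it.

**Cycles.** Let $W$ be a set of labels and $u=u_1\ldots u_p$ a nonempty word, with indices read modulo $p$. The graph $H_u(W)$ has vertex set $W\times\mathbb Z_p$, and an edge from $(\ell,i)$ to $(\ell',i+1)$ whenever $\ell\xrightarrow{u_{i+1}}\ell'$. The second coordinate is the *phase*. A *$u$-cycle* is a cycle $(c_i,i)_{i\in\mathbb Z_p}$ of length exactly $p$ in this graph.

The *trace graph* of a $u$-cycle has the vertices $(s,i)$ with $s\in\mathrm{dom}\,c_i$. It has an edge from $(s,i)$ to $(s',i+1)$ whenever $s'$ is an $A_{c_i}$-successor of $s$ with observation $u_{i+1}$. A vertex $(s,i)$ is an *exit* if $(s,c_i)$ is a goal, or if some $A_{c_i}$-successor of $s$ has an observation other than $u_{i+1}$. Every vertex that is not an exit has an outgoing edge. The cycle is *good* if every vertex of its trace graph can reach an exit.

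**Definition 3** (Certificate). *A set $W$ of labels is a* certificate *if the following hold.*

- **(C1) Closure.** *Some $\ell_0\in W$ has $s_0$ in its domain. Every $\ell\in W$ has an $o$-successor in $W$ for every $o$.*
- **(C2) Progress.** *From every configuration with label in $W$, a goal is reachable by steps whose labels lie in $W$.*
- **(C3) Synchronization.** *Place two tokens on any labels of $W$. In each round an opponent names an observation $o$, and the controller then moves each token to an $o$-successor in $W$. The controller can force the tokens onto the same label.*
- **(C4) Periodicity.** *For every word $u$ with $1\le|u|\le N$, the graph $H_u(W)$ has a good $u$-cycle that is reachable from all its vertices.*

*The certificate is* pure *if every $A_\ell$ with $\ell\in W$ is a singleton.*

**Lemma 2.** *If there is a winning finite-recall strategy, then there is a certificate. If the strategy is pure, so is the certificate.*

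*Proof.* Let $\sigma$ be a winning $k$-window strategy. For a history $h$, put $x=\mathrm{suf}_k(h)$ and define $\Lambda(h)=(v,\mathrm{Supp}(\sigma(x)))$ as follows:

- $v(s)=\bot$ if $(s,x)$ is unreachable in $G{\upharpoonright}\sigma$;
- $v(s)=*$ if it is reachable and transient;
- otherwise $v(s)$ is the largest priority in its recurrent class, which is even.

Then $\Lambda$ is $k$-local and $\Lambda(h)\xrightarrow{o}\Lambda(ho)$ for all $h$ and $o$. Let $W$ be its image. Condition (C1) is immediate.

If $(s,\Lambda(h))$ is a configuration, then $(s,\mathrm{suf}_k(h))$ is reachable in the chain. From there the chain can reach a recurrent state whose priority is the largest in its class. This path gives steps to a goal, proving (C2).

For tokens on $\Lambda(h)$ and $\Lambda(h')$, answer the word $y$ named so far with $\Lambda(hy)$ and $\Lambda(h'y)$. These coincide when $|y|=k$, proving (C3).

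Given $u$, put $c_i=\Lambda(u^ku_1\ldots u_i)$. By locality $c_p=c_0$, so this is a $u$-cycle. It is reached from $(\Lambda(h),i)$ by following $\Lambda$ along $u_{i+1}\ldots u_pu^k$. Finally, let $s\in\mathrm{dom}\,c_i$, and take a path of the chain from $(s,\mathrm{suf}_k(u^ku_1\ldots u_i))$ to a goal. If its observations follow $u$ throughout, it is a path to an exit in the trace graph. Otherwise its last vertex before the first deviation is an exit. This proves (C4). □

### 3.2 Strategy complexity

For the converse, fix a certificate $W$. Using (C1), fix a *default* $o$-successor in $W$ for every $\ell\in W$ and every $o$.

We will assign a label to every history. Conditions (C2) and (C3) give a routine of $N$ steps that has a chance of reaching a goal and then forgets its initial label. A controller with a clock could run the routine every $N$ steps. A window has no clock, so it must derive the starting times from the observations. This fails on periodic stretches, where we use (C4).

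**Plans.** A *plan* is a map $\pi:W\times\mathcal O^{\le N}\to W$ with $\pi(\ell,\varepsilon)=\ell$ and $\pi(\ell,x)\xrightarrow{o}\pi(\ell,xo)$. A sequence of steps from $(s,\ell)$ *follows* $\pi$ if its label after the observations $x$ is $\pi(\ell,x)$.

**Lemma 3.** *There is a plan $\pi$ such that (1) from every configuration with label in $W$, some sequence of at most $N$ steps following $\pi$ reaches a goal; and (2) for $|x|=N$, the label $\pi(\ell,x)$ does not depend on $\ell$.*

*Proof.* For each $\ell$ we define the first $|S|^2K$ levels of $\pi(\ell,\cdot)$ in $|S|$ stages of length $|S|K$, one stage for each state $s$. Suppose $s\in\mathrm{dom}\,\ell$. Choose any sequence of steps from $(s,\ell)$ that follows the plan through all earlier stages. By (C2), it extends to a goal in fewer than $|S|K$ further steps. Define the plan along the observations of this extension to use its labels. Fill in the rest of the stage with default successors. This gives (1).

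For the next $K^3$ levels, place a token on every label of $W$. Tokens on the same label always move together. While at least two labels are occupied, select two and apply the strategy of (C3) until they meet, moving the other tokens by default. The game has at most $K^2$ positions, so they can be made to meet within $K^2$ rounds. After $K^3$ rounds only one label is occupied. The plan follows the token that started on its label at level $|S|^2K$. This gives (2). □

**Periodic times.** Fix a history. For $t\ge2N$, let $B_t=o_{t-2N+1}\ldots o_t$. Call $t$ *periodic* if $B_t$ has a period at most $N$, and *aperiodic* otherwise. Times below $2N$ are neither.

Let $t$ be periodic, with least period $p$. The last $p$ letters of $B_t$ are not a proper power, so their rotations are distinct. The *pattern* of $t$ is the lexicographically least rotation $u$. The *phase* of $t$ is the unique $i\in\mathbb Z_p$ for which those letters are $u_{i+1}\ldots u_{i+p}$. Both are determined by $B_t$, and $o_t=u_i$.

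**Lemma 4.** *If $t$ is periodic with pattern $u$ and phase $i$, and $t+1$ is periodic, then $t+1$ has pattern $u$ and phase $i+1$.*

*Proof.* We use the theorem of Fine and Wilf [13]: a word of length at least $p+q-\gcd(p,q)$ with periods $p$ and $q$ has period $\gcd(p,q)$. Let $p$ and $q$ be the least periods of $B_t$ and $B_{t+1}$. Their overlap has length $2N-1$, so it has period $g=\gcd(p,q)$. It contains a full period of each block, so both blocks have period $g$. Hence $p=q$ and $o_{t+1}=o_{t+1-p}$. □

**Starting times.** Put $J=2N^2|\mathcal O|$ and $C=2J^3$. We first give each aperiodic time a colour.

Read $B_t$ as an integer $b_t<|\mathcal O|^{2N}$. If $t$ is aperiodic, then $b_t\ne b_{t'}$ for all $t'$ with $\max(2N,t-N)\le t'<t$, because equality would give $B_t$ the period $t-t'$. The product of the numbers $|b_t-b_{t'}|$ is thus a positive integer below $2^J$. Let $q$ be the least prime that does not divide it. It is among the first $J$ primes, so $q\le2J^2$. Define

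$$\mathrm{col}(t)=(q,\;b_t\bmod q).$$

There are at most $C$ colours, which we order lexicographically. A colour depends only on the last $3N$ observations. By the choice of $q$, two distinct aperiodic times at distance at most $N$ have different colours.

By induction on time, call $t$ a *start* if it is aperiodic and no start in $[t-N,t-1]$ has a larger colour.

**Lemma 5.** *(1) Whether a history ends at a start is a $(C+2)N$-local property. (2) If $t$ is aperiodic, there is a start in $[t-N,t]$. (3) If $t'<t$ are starts and $t-t'\le N$, then $\mathrm{col}(t')<\mathrm{col}(t)$.*

*Proof.* Points (2) and (3) follow from the definition and the distinctness of nearby colours. For (1), we show by induction on $j$ that the last $(j+2)N$ observations determine whether a time with the $j$-th largest colour is a start. For $j=1$ it always is. For $j\ge2$, the last $4N$ observations determine the colours in $[t-N,t-1]$. It remains to know which times there with larger colours are starts. By induction this needs at most $N+(j+1)N$ observations. □

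**The window strategy.** For every possible pattern $u$, fix a good $u$-cycle as in (C4). Select one outgoing edge at each vertex of $H_u(W)$. On the cycle, select the cycle edge. Elsewhere, select the first edge of a shortest path to the cycle. From any vertex, following $KN$ selected edges ends on the cycle.

Along a history we define labels $\ell_0,\ell_1,\ldots$, with $\ell_0$ from (C1). The label $\ell_{t+1}$ is given by the first rule that applies.

- **(R1)** If there is a start in $[t-N+1,t]$, let $r$ be the latest one and put $\ell_{t+1}=\pi(\ell_r,o_{r+1}\ldots o_{t+1})$.
- **(R2)** If $t+1$ is periodic with pattern $u$ and phase $i+1$, follow the selected edge from $(\ell_t,i)$ in $H_u(W)$.
- **(R3)** Otherwise take the default $o_{t+1}$-successor of $\ell_t$.

In all cases $\ell_t\xrightarrow{o_{t+1}}\ell_{t+1}$. For (R1), this holds because $\ell_t=\pi(\ell_r,o_{r+1}\ldots o_t)$. Let $\Lambda_W(h)$ be the last label computed on $h$. The strategy $\sigma_W$ plays uniformly on the action set of $\Lambda_W(h)$. The rules refer to the whole history, but the next lemma shows that their outcome does not depend on the distant past.

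**Lemma 6.** *The map $\Lambda_W$ is $k$-local for $k=(2C+K+3)N$.*

*Proof.* Take two histories with a common suffix of length $k$, and shift time so that both end at $t$. Put $D=(C+K+1)N$, so that $k=D+(C+2)N$. By Lemma 5(1), on the interval $[t-D,t]$ they have the same starts. They also have the same observations, periodic times, patterns and phases there.

It suffices to find $t'\in[t-D+N,t]$ at which their labels agree, with no start in $[t'-N+1,t'-1]$. Every later label is then computed from the common data and from labels at times at least $t'$.

*Case 1: there is a start in $[t-D,t-CN]$.* Beginning with it, pass to the next start as long as that is at most $N$ steps later. Colours increase by Lemma 5(3), so this happens at most $C-1$ times. We arrive at a start $r\le t-N$ with no start in $[r+1,r+N]$. At $t'=r+N$ the label is $\pi(\ell_r,o_{r+1}\ldots o_{r+N})$. By Lemma 3(2) it is the same for both histories.

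*Case 2: there is no such start.* By Lemma 5(2), all times in $[t-D+N,t-CN]$ are periodic. By Lemma 4 they have one pattern and consecutive phases. The $KN$ updates within this interval all use (R2). At $t'=t-CN$ both labels therefore equal the label of the fixed cycle at the current phase. □

**Lemma 7.** *The strategy $\sigma_W$ is winning.*

*Proof.* We consider only play prefixes of positive probability under $\sigma_W$. Along them the pairs $(s_t,\ell_t)$ are configurations linked by steps. We claim that every prefix has an extension that ends in a goal.

Suppose first that some extension ends at a start. Choose one whose final start $r$ has the largest possible colour. From $(s_r,\ell_r)$, take the sequence of at most $N$ steps given by Lemma 3(1). Up to and including the next start, rule (R1) follows the same plan, so these steps have positive probability. A new start among them would have a larger colour by Lemma 5(3), contrary to our choice. Hence the whole sequence has positive probability, and it reaches a goal.

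Suppose next that no extension ends at a start. By Lemma 5(2), in every extension all times at least $2N$ steps after the prefix are periodic, and (R2) applies. After $KN$ more steps the labels follow a good $u$-cycle, and they continue to do so in all further extensions. We can thus extend along its trace graph to an exit. At the exit, an observation deviating from $u$ would make the next time aperiodic by Lemma 4, which is impossible. So the exit is a goal. This proves the claim.

By Lemma 6, $\sigma_W$ is a window strategy and each state of $G{\upharpoonright}\sigma_W$ determines its label. By the claim, each reachable recurrent class contains a goal, say of even priority $e$. Steps preserve numerical values, so every state in the class has value $e$ and hence priority at most $e$. The largest priority of the class is therefore even. □

**Theorem 1** (Characterization and strategy complexity). *For a POMDP with a parity objective, the following are equivalent:*

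1. *there is an almost-sure winning finite-recall strategy;*
2. *there is a certificate;*
3. *there is an almost-sure winning $k$-window strategy for $k=(2C+K+3)N=2^{O(|S|\log(d+2)+|\mathcal A|)}$.*

*The same holds for pure strategies and pure certificates. For $\mathsf{LimAvg}_{=1}$ the window bound is $2^{O(|S|+|\mathcal A|)}$.*

*Proof.* Combine Lemmas 2, 6 and 7, noting that $\sigma_W$ is pure when $W$ is. Since $|\mathcal O|\le|S|\le K$, the number $k$ is polynomial in $K$. The last statement follows from Lemma 1. □

### 3.3 Computational complexity

A table for the strategy of Theorem 1 can have doubly exponential size, so the algorithm works with certificates instead. We use the standard description of $\mathsf{NEXP}^{\mathsf{NP}}$ as alternating exponential time with an existential phase followed by a universal phase.

**Lemma 8.** *Given $W$ and a word $u$ with $|u|\le N$, condition (C4) for $u$ can be checked deterministically in time exponential in the size of $G$.*

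*Proof.* Let $p=|u|$. Try each $c_0\in W$ for which $(c_0,0)$ is reachable from all vertices of $H_u(W)$. Summarize a path with labels $c_0,\ldots,c_i$ by a triple $(c_i,R_i,E_i)$:

- $R_i$ contains $(s,s')$ if the trace graph leads from $(s,0)$ to $(s',i)$ in exactly $i$ edges;
- $E_i$ contains $s$ if it leads from $(s,0)$ to an exit in fewer than $i$ edges.

The next triple depends only on this one, on $u_{i+1}$ and on $c_{i+1}$. There are at most $K2^{|S|^2+|S|}$ triples, so we can compute the attainable ones for $i=0,\dots,p$ in turn.

Every vertex of a trace graph can reach an exit or a vertex of phase 0. Hence a path with $c_p=c_0$ is a good cycle iff every state of $\mathrm{dom}\,c_0$ can reach $E_p$ by zero or more $R_p$-edges. This can be read from the final triple. □

**Theorem 2.** *For POMDPs with $\mathsf{LimAvg}_{=1}$ or parity objectives, the existence of an almost-sure winning finite-recall strategy is decidable in $\mathsf{NEXP}^{\mathsf{NP}}$. The same holds for pure strategies.*

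*Proof.* Guess $W$. Conditions (C1)–(C3) are a closure test, graph reachability and a reachability game, all of exponential size. Then choose $u$ universally and apply Lemma 8. □

**Remark 1.** Taking a product with a deterministic parity automaton, whose state is kept hidden, does not change the window strategies. The problem is thus decidable for all $\omega$-regular objectives.

## 4 Finite-recall strategies with visible actions

We now assume that $G$ has visible actions, and show that (C4) can be dropped. A controller that has a choice of actions can end a periodic stretch itself. If it has no choice, we obtain a suitable cycle by taking meets of labels. We will use the following consequence of visibility:

$$\text{if }\alpha(o)\notin A_\ell,\text{ then every label is an $o$-successor of }\ell. \tag{1}$$

**Weakenings.** A *weakening* of $\ell$ is a label $(v,\{a\})$ with $a\in A_\ell$ and $v(s)\preceq v_\ell(s)$ for all $s$. Let $W^\circ$ be the set of weakenings of labels in $W$.

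If $\ell\xrightarrow{o}\ell'$, then every weakening of $\ell$ has $(v_{\ell'},\{a'\})$ as an $o$-successor, for every $a'\in A_{\ell'}$. So a path of labels in $W$ can be *copied* into $W^\circ$. The copy may begin at any weakening of the first label. At each later label it keeps the values and chooses any one of the actions.

**Lemma 9.** *(1) If $W$ satisfies (C1) and (C2), so does $W^\circ$. (2) If $W$ also satisfies (C3), then $W^\circ$ is a pure certificate.*

*Proof.* Copying gives (C1). For (C2), consider a configuration whose label weakens $\ell\in W$. Take any successor state $s'$ under its action, and a $\gamma(s')$-successor $\ell'\in W$ of $\ell$. Then copy a sequence of steps from $(s',\ell')$ to a goal, choosing at each label an action that permits the next step. This proves the first point.

For (C3), copy the winning strategy of the token game, using one fixed action for each label of $W$. Two weakenings of the same label meet in one round.

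It remains to prove (C4). Fix $u$ of length $p$. Letting the opponent in (C3) name the letters of $u$ cyclically shows that any two vertices of $H_u(W)$ with the same phase can reach a common vertex by paths of equal length. Thus $H_u(W)$ has exactly one bottom strongly connected component $Z$.

Moreover, the greatest common divisor of the cycle lengths in $Z$ is $p$. It is a multiple of $p$. If it were larger, two vertices of the same phase would lie in different cyclic classes of $Z$ and could never meet. Consequently:

$(\dagger)$ For all large $j$, the vertices reachable from $(z,i)\in Z$ in exactly $j$ edges are all the vertices of $Z$ with phase $i+j$.

*Case 1: some $(z,i)\in Z$ has an action $a\in A_z$ with $a\ne\alpha(u_{i+1})$.* Take a path of $p-1$ edges in $Z$ ending at $(z,i)$. Copy it into $W^\circ$, ending with $(v_z,\{a\})$. By (1), one more edge closes it into a $u$-cycle. Every vertex of phase $i$ in its trace graph is an exit, so the cycle is good. Copying nonempty paths to $(z,i)$ shows that it is reachable from every vertex of $H_u(W^\circ)$.

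*Case 2: $A_z=\{\alpha(u_{i+1})\}$ for every $(z,i)\in Z$.* For a nonempty set $X$ of labels occurring in $Z$ at one phase, let $\bigwedge X$ have their common action and the pointwise meet of their values. This label belongs to $W^\circ$. If $X'$ is such a set for the next phase, and each of its members is an $o$-successor of some member of $X$, then $\bigwedge X\xrightarrow{o}\bigwedge X'$.

Fix a vertex of $Z$, and let $X_j$ be the set of labels reached from it in exactly $j$ edges. The labels $\bigwedge X_j$ form a path in $H_u(W^\circ)$. By $(\dagger)$, this path eventually runs around the $u$-cycle whose label $c_i$ is the meet of all labels of $Z$ at phase $i$. Every vertex of $H_u(W^\circ)$ reaches the fixed vertex by copying, and hence reaches the cycle.

To see that the cycle is good, consider a vertex $(s,i)$ of its trace graph from which no observation deviating from $u$ can occur. We must find a goal.

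Choose $(z,i)\in Z$. Then $s\in\mathrm{dom}\,z$, and (C2) gives steps from $(s,z)$ to a goal of some priority $e$. By induction along these steps, they use the actions of the cycle, their observations follow $u$, and their labels stay in $Z$. Continue in the trace graph for $j$ more edges, with $j$ as in $(\dagger)$, to a vertex $(s',i')$. Every label of $Z$ at phase $i'$ can be reached along these $j$ observations, so each gives $s'$ the value $e$. Hence $v_{c_{i'}}(s')=e$.

Apply (C2) again, from $s'$ and any label of $Z$ at phase $i'$. As before, this gives a path in the trace graph, now ending at a state of priority $e$. The labels of the cycle preserve the value $e$ along it. Its last vertex is therefore a goal for the cycle. □

**Theorem 3.** *For a POMDP with visible actions and a parity objective, the following are equivalent: (1) there is an almost-sure winning finite-recall strategy; (2) some set of labels satisfies (C1)–(C3); (3) there is a pure almost-sure winning strategy with the window length of Theorem 1. The problem is in $\mathsf{NEXP}$. Via Lemma 1, the same holds for $\mathsf{LimAvg}_{=1}$.*

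*Proof.* Use Lemma 2, Lemma 9 and Theorem 1. The algorithm guesses $W$ and checks (C1)–(C3). □

One consequence is that recurring random choices can be traded for finite recall. As in [5], a finite-memory strategy has a finite set $M$, an action distribution for each $m\in M$, and a random memory update depending on $m$, the action and the new observation. Its *memory graph* has an edge $m\to m'$ whenever some update from $m$ can produce $m'$.

**Corollary 1.** *Consider a POMDP with visible actions and a $\mathsf{LimAvg}_{=1}$ or parity objective. Suppose it has an almost-sure winning finite-memory strategy in which every cycle of the memory graph contains an element that plays at least two actions. Then it has a pure almost-sure winning finite-recall strategy.*

*Proof.* Label each $m\in M$ as in Lemma 2, using the Markov chain on $S\times M$. Since $o$ determines the action, every update on $(\alpha(o),o)$ leads to an $o$-successor label. The resulting set $W$ satisfies (C1) and (C2) as in that lemma, and so does $W^\circ$.

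In the token game on $W^\circ$, let each token copy a sequence of memory updates. Within $|M|+1$ rounds the first token moves to an element with two actions, and it chooses an action different from that of the second token. In the next round, (1) lets one of the tokens join the other. Thus $W^\circ$ satisfies (C3), and Theorem 3 applies. □

**Remark 2.** The quantitative constraint stays undecidable under finite recall. In the POMDPs built in [5, Section 4], either a periodic action sequence ensures limit-average payoff above $\frac12$ almost surely, or no finite-memory strategy does. Once actions are visible, a periodic action sequence is a window strategy.

## 5 Lower bounds

We show that the bounds of Theorems 1–3 are tight in the sense of Theorem 4 below. The reductions use an intermediate model.

**Guarded machines.** A *guarded machine* has finitely many control states, each with an observation, and a register of $m\ge3$ bits, initially zero. For each control state and action it specifies:

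- a *guard*, which is a 3CNF formula over the register;
- an update, which applies a function $\{0,1\}\to\{0,1\}$ to each bit separately;
- a distribution of the next control state.

A strategy sees only the observations. It is *safe* if almost surely every action it plays has a true guard. In the descriptions below, actions that are not mentioned have a false guard. If a window strategy is safe, selecting one action from each of its distributions gives a pure safe window strategy.

**Lemma 10.** *From a guarded machine one can build in polynomial time a POMDP in which a window strategy wins $\mathsf{LimAvg}_{=1}$ iff it is safe in the machine.*

*Proof.* In its first transition the POMDP evaluates the guard on the zero register, and secretly draws a uniform triple of register positions. From then on it stores the control state, the triple and these three bits. It checks those clauses of each guard whose variables lie in the triple. A violation leads to an absorbing state with reward 0. All other rewards are 1.

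Until a guard is violated, the observations are distributed as in the machine, independently of the triple. Every violated clause is covered by some triple. So the absorbing state is reached with positive probability iff a guard is violated with positive probability. □

**Counters.** An $n$-bit field can be incremented modulo $2^n$ by instructions $1,\dots,n+1$. Instruction $j\le n$ requires that bit $j$ is the lowest zero bit; it sets that bit and clears the lower ones. Instruction $n+1$, the *overflow*, requires that all bits are 1 and clears them. At each value exactly one instruction is safe.

**Recitation.** The following gadget acts on an $n$-bit field $z$ and a register bit $b$, and uses its own observations. A *pass* begins with a separator. The controller must then play the bits of $z$ in order, and each is shown as the next observation. After a forced dummy action, another pass begins with probability $\frac12$. Otherwise a question mark is shown, the controller must play $b$, and the machine enters a final state in which all actions are safe.

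All safe actions during the passes are forced. After $k+1$ passes, the window of length $k$ at the question mark thus depends only on $z$, even with visible actions. For a pure $k$-window strategy $\sigma$, let $X_\sigma(z)$ be its answer on this window, or 0 if the answer is not a bit. Then:

$(\ddagger)$ If $\sigma$ is safe and enters the gadget with contents $(z,b)$ with positive probability, then $b=X_\sigma(z)$.

Conversely, fix any function $X:\{0,1\}^n\to\{0,1\}$. A window strategy that knows $z$ during the first pass can copy each later pass from the previous one, and answer $X(z)$.

**Lemma 11.** *With visible actions, the existence of a winning finite-recall strategy for $\mathsf{LimAvg}_{=1}$ is $\mathsf{NEXP}$-hard.*

*Proof.* Satisfiability of a 3CNF formula whose clauses are described by a circuit is $\mathsf{NEXP}$-complete [17]. Index its clauses by $y\in\{0,1\}^n$ and its variables by $z\in\{0,1\}^n$. By introducing auxiliary bits for the gates, we obtain a polynomial-size 3CNF formula $\psi$ such that $(y,z,b)$ extends to a model of $\psi$ iff "$X(z)=b$" is a literal of clause $y$.

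The machine draws $y$ bit by bit, shows it, and stores it. The controller writes the remaining bits, one per step. The machine checks $\psi$ and enters the recitation gadget.

If a pure window strategy $\sigma$ is safe, then $X_\sigma$ satisfies every clause, by $(\ddagger)$. Conversely, given a satisfying assignment $X$, the controller writes a true literal of clause $y$ with its auxiliary bits, and then recites. A window covering the initial phase and two passes suffices. □

For windows of observations, periodic sequences supply a further universal quantifier. We use the following problem. The input is a 3CNF formula $\psi$ over a register containing $n$-bit fields $z,y_1,y_2,y_3$ and bits $b,b_1,b_2,b_3$. The question is whether

$$\exists X\ \forall Y\ \exists\rho\models\psi:\quad X(z)=b\ \text{ and }\ Y(y_j)=b_j\ \ (j=1,2,3), \tag{2}$$

where $X,Y:\{0,1\}^n\to\{0,1\}$ and the fields are read from $\rho$.

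This problem is $\mathsf{NEXP}^{\mathsf{NP}}$-hard by the usual tableau argument, which we recall. Membership in a language of that class has the form "for some $X$ and all $Y_0$, a circuit outputs 1 on $(X,Y_0)$". The circuit has exponential size and fan-in two, and its gates and wires are computable in polynomial time from their addresses. Let $Y$ assign a value to every gate. The condition says that, for some $X$, every $Y$ disagrees with $X$ at an input gate, or violates an internal gate, or gives the output gate the value 1.

Each instance of these events is a conjunction of at most one $X$-literal and at most three $Y$-literals. Pad it by repeating literals and by using a spare address of $X$. The resulting conjunctions can be recognized in polynomial time, so they are described by a 3CNF formula $\psi$ with auxiliary bits.

**Lemma 12.** *The existence of a winning finite-recall strategy for $\mathsf{LimAvg}_{=1}$ is $\mathsf{NEXP}^{\mathsf{NP}}$-hard, for randomized and for pure strategies.*

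*Proof.* Given $\psi$, we build a machine whose register holds the variables of $\psi$ and an $n$-bit main counter. Its control stores a flag, copies of $b_1,b_2,b_3$, and one of $2n+4$ *tags*, initially 0. It proceeds in rounds.

1. The controller writes an assignment $\rho$, one bit per step. The guard $\psi$ is checked and the flag is cleared.
2. With probability $\frac12$ the machine enters the recitation gadget on $(z,b)$.
3. Otherwise a scan begins. Each step shows a fresh random bit. The action consists of four instructions, which increment the main counter and the fields $y_1,y_2,y_3$. The flag is set if some $y_j$ overflows while the displayed bit differs from $b_j$. The scan ends when the main counter overflows.
4. The controller chooses a tag. If the flag is set, the new tag must differ from the old one.

Outside the gadget, the observations show only the position in this program and the random bits. They reveal no written bit, instruction, flag or tag.

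Under a safe strategy a scan has $2^n$ steps. Read its bits as a table $Y(2^n-1),\ldots,Y(0)$. Field $y_j$ overflows when the entry at its originally written address is displayed. The flag thus stays clear iff $Y(y_j)=b_j$ for all $j$. The observations of a complete round depend only on $Y$, and every table has positive probability.

*(A safe window strategy implies (2)).* Let $\sigma$ be a pure safe $k$-window strategy, and take $X=X_\sigma$. Given $Y$, consider the play in which the first $k+2$ rounds are complete and all show $Y$. Corresponding steps of the last two rounds have equal windows, so $\sigma$ chooses the same tag in both. The flag must therefore be clear in the last round. The assignment written in that round satisfies $\psi$ and agrees with $Y$. The gadget could have been entered with this assignment, so $(\ddagger)$ gives $X(z)=b$.

*((2) implies a safe window strategy).* Fix a witness $X$, and for each $Y$ a witness $\rho(Y)$. Let $Y_t$ be the table of round $t$, with $Y_0$ and $Y_{-1}$ identically zero. In round $t$ the controller writes $\rho(Y_{t-1})$. This allows it to recite safely using $X$. It also ensures that the flag is set only if $Y_t\ne Y_{t-1}$.

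The tags are chosen by two steps of Cole–Vishkin reduction. For distinct bit strings $U,U'$ of equal length, let $\mathrm{diff}(U,U')=(i,U'_i)$, where $i$ is their first differing position. If $U\ne U'$ and $U'\ne U''$, then $\mathrm{diff}(U,U')\ne\mathrm{diff}(U',U'')$: when the positions agree, the bits differ.

If $Y_t\ne Y_{t-1}$, encode $\mathrm{diff}(Y_{t-1},Y_t)$ as a string $f_t$ of $n+1$ bits. Choose the tag

$$\kappa_t=\begin{cases}0&\text{if }Y_t=Y_{t-1},\\ 1&\text{if }Y_t\ne Y_{t-1}=Y_{t-2},\\ \mathrm{diff}(f_{t-1},f_t)&\text{otherwise,}\end{cases}$$

where the last case uses $2(n+1)$ further tags.

Suppose $Y_t\ne Y_{t-1}$. If $Y_{t-1}=Y_{t-2}$, then $\kappa_{t-1}=0$ and $\kappa_t=1$. Otherwise $\kappa_t=\mathrm{diff}(f_{t-1},f_t)$, while $\kappa_{t-1}$ is 1 or $\mathrm{diff}(f_{t-2},f_{t-1})$. In each case the tags differ, so the strategy is safe.

Its actions, including the counter instructions and the first pass of a recitation, are determined by the observations of the current round and the two preceding ones. Later passes are copied. It therefore has finite recall. □

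**Theorem 4.** *For POMDPs with $\mathsf{LimAvg}_{=1}$ or parity objectives, the following hold for randomized and for pure strategies.*

1. *The existence of an almost-sure winning finite-recall strategy is $\mathsf{NEXP}^{\mathsf{NP}}$-complete.*
2. *For POMDPs with visible actions it is $\mathsf{NEXP}$-complete.*
3. *There are POMDPs with visible actions, of size polynomial in $n$, that can be won with finite recall but not with a window shorter than $2^{n-1}$.*

*Points 1 and 2 also hold for safety and for reachability objectives.*

*Proof.* Points 1 and 2 follow from Theorems 2 and 3 and Lemmas 11 and 12. In both reductions, winning means avoiding the absorbing state of reward 0. Moreover, a safe strategy reaches the final state of the recitation gadget almost surely. The reductions thus apply to safety, reachability and parity as well.

For point 3, apply Lemma 10 to a machine that only increments an $n$-bit counter, and make the actions visible. The unique safe action sequence has period $2^n$, so a window of length $2^n$ suffices. Instructions $n$ and $n+1$ are always preceded by the same $2^{n-1}-1$ instructions. No window of that length or less can tell which of the two is due. □
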